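# A Short Proof that Combined Amplify-and-Decode Forward Outperforms Rematch-and-Forward

Claude

*Autonomous unpublished manuscript*

**Abstract**

Changiz Rezaei, Oveis Gharan, and Khandani introduced the Combined Amplify-and-Decode Forward (CADF) scheme for the symmetric Gaussian parallel relay channel with bandwidth mismatch. Their main theorem states that, when the source signal-to-noise ratio exceeds one, the CADF rate is at least the original Rematch-and-Forward (RF) rate of Kochman, Khina, Erez, and Zamir. Their proof needs different arguments for bandwidth compression and bandwidth expansion. In this paper, we prove the theorem for all bandwidth ratios with one explicit choice of parameters and one use of the concavity of a power function. The proof also shows that the inequality is strict whenever the relay power is positive. Furthermore, we derive the full CADF rate from point-to-point Gaussian random coding, so no result of the original paper is assumed.

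## I. Introduction

### A. Motivation

A relay that decodes forwards no noise, but it limits the rate to what a single relay can receive. A relay that amplifies forwards its noise, but it lets the destination average the noises of all the relays. The CADF scheme superimposes these two operations. It is notable that this elementary combination does better than RF, which relies on joint source-channel coding. Our goal is a proof short enough to make the reason visible.

### B. History

The study of the parallel relay channel began with Schein and Gallager [1], [2], who analyzed Amplify-and-Forward (AF), Decode-and-Forward (DF), and time sharing between them (AF-DF). Kochman, Khina, Erez, and Zamir designed RF for hops of unequal bandwidth [3]. Changiz Rezaei, Oveis Gharan, and Khandani then introduced CADF, derived its rate [4, Theorem 1], and showed that it is at least the RF rate [4, Theorem 3] (see also the thesis [5]).

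The RF approach was developed further in [6] and [7]. For equal bandwidths, Niesen and Diggavi approximated the capacity of the symmetric channel within 1.8 bits [8], and Parvaresh and Etkin studied superposition with partial decoding at low signal-to-noise ratio (SNR) [9].

### C. Contributions and Relation to Previous Works

We reprove Theorems 1 and 3 of [4] and keep their numbers. The proofs in [4] are the only earlier ones known to us; we have not consulted the full texts of [5]–[7]. As in [4], the comparison is with the RF rate of [3], and not with its later refinements.

Let $\rho$ be the ratio of the first-hop bandwidth to the second-hop bandwidth. For $\rho\le1$, the comparison in [4] passes through an auxiliary rate and then uses Hölder's inequality. For $\rho\ge1$, it starts again with two subcases. In the second subcase it solves an equation that balances the DF rates of the two hops, and then estimates the solution.

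Our proof uses the relay *gain* as a parameter in place of the relay AF *power*. The second-hop constraint then no longer depends on the power split at the source. The first-hop constraint becomes a power of a weighted average. Each is compared with the RF rate in one line, and the same two lines serve for every $\rho$. No balance equation is solved.

For achievability, we use one DF message across all bands and decode successively from the start. This removes the multiple-access region and the reduction to its corner point in [4, Proposition 1].

Several ingredients are borrowed. The scheme, its rate, and the fact that successive decoding suffices are due to [4]. Our parameters agree with those of [4] for $\rho\le1$, and for $\rho>1$ our gain is implicit in the last estimate of that paper's proof. Our concavity step is a relative of its Hölder step. Describing an AF relay by its gain is standard (see, e.g., [8, Lemma 5]), as is the genie-aided analysis of successive decoding (see, e.g., [12]).

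Section II gives the model. Section III states the rates and proves the main theorem. Section IV treats time sharing, and Section V concludes. Achievability is proved in Appendix A.

### D. Notation

Vectors are written in bold. We put $C(x)\triangleq\frac12\log_2(1+x)$ and $\gamma\triangleq\min(\rho,1)$.

## II. The System Model

A source reaches a destination only through $M\ge1$ relays. The first hop is a broadcast channel (BC), and the second is a multiple access channel (MAC):

$$\mathbf y_m=\mathbf x_{BC}+\mathbf z_m,\qquad m=1,\dots,M, \tag{1}$$

$$\mathbf y_{MAC}=\sum_{m=1}^M\mathbf x_m+\mathbf z_{MAC}. \tag{2}$$

All noise samples are independent $\mathcal N(0,1)$ variables, and relay $m$ forms $\mathbf x_m$ from $\mathbf y_m$. The average power per dimension is limited to $P_s>0$ at the source and to $P_r>0$ at each relay.

A block has $\lfloor\rho n\rfloor$ uses of the BC and $n$ uses of the MAC, where $\rho>0$. Rates are in bits per use of the MAC. A rate is achievable if the average error probability can be made to vanish as $n\to\infty$.

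## III. The Bandwidth Mismatch Case

### A. The Combined Amplify-and-Decode Forward (CADF)

The scheme reserves $L$ bands, of widths $\alpha_1,\dots,\alpha_L$, on each hop. In band $l$, the source spends power $p_l$ on an AF signal and each relay spends power $q_l$ on forwarding it. (These are $P_{s,AF_l}$ and $P_{r,AF_l}$ in [4].) All remaining power and bandwidth carry a DF message. The parameters are *admissible* if

$$\alpha_l\ge0,\qquad \sum_l\alpha_l\le\gamma,\qquad 0\le p_l\le P_s,\qquad 0\le q_l\le P_r. \tag{3}$$

The bandwidths left outside the bands are $\beta_1=\rho-\sum_l\alpha_l$ and $\beta_2=1-\sum_l\alpha_l$.

**Theorem 1** ([4]) *For the channel of Section II, every rate below $R_{CADF}\triangleq\sup\min(R_{BC},R_{MAC})$ is achievable. Here the supremum is over $L$ and all admissible parameters, and*

$$R_{BC}=\sum_l\alpha_l\left[C\!\left(\frac{M^2q_lp_l}{Mq_l+p_l+1}\right)+C\!\left(\frac{P_s-p_l}{p_l+1}\right)\right]+\beta_1C(P_s),$$

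$$R_{MAC}=\sum_l\alpha_l\,C\!\left(\frac{M^2P_rp_l+M^2(P_r-q_l)}{Mq_l+p_l+1}\right)+\beta_2C(M^2P_r).$$

*Proof:* See Appendix A. ■

Define the relay power gain $g_l$ and the end-to-end SNR gain $\theta_l$ by

$$g_l=\frac{q_l}{1+p_l},\qquad \theta_l=\frac{M^2g_l}{1+Mg_l}. \tag{4}$$

Substituting $q_l=g_l(1+p_l)$ and using $C\big(\frac{P_s-p_l}{1+p_l}\big)=C(P_s)-C(p_l)$, we obtain

$$R_{BC}=\rho C(P_s)+\sum_l\alpha_l\big[C(\theta_lp_l)-C(p_l)\big], \tag{5}$$

$$R_{MAC}=\sum_l\alpha_l\,C\!\left(\frac{M^2(P_r-g_l)}{1+Mg_l}\right)+\beta_2C(M^2P_r). \tag{6}$$

When $L=1$, we drop the index $l$.

### B. The Traditional Coding Schemes

Both DF and AF are special cases with $L=1$. The choice $\alpha=0$ gives

$$R_{DF}=\min\big(\rho C(P_s),\,C(M^2P_r)\big),$$

and the choice $\alpha=\gamma$, $p=P_s$, $q=P_r$ gives

$$R_{AF}=\gamma\, C\!\left(\frac{M^2P_rP_s}{MP_r+P_s+1}\right).$$

### C. The Rematch-and-Forward (RF) Scheme

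We recall the RF rate in the form given in [4, Theorem 2]. Only the formula is used below.

**Theorem 2** ([3]) *If $P_s>1$, then RF achieves every rate below*

$$R_{RF}=C\!\left(\frac{M^2P_r(P_s^\rho-1)}{(P_s^\rho+MP_r)^\gamma\,(P_s^\rho+M^2P_r)^{1-\gamma}}\right). \tag{7}$$

The next theorem is the main result of [4], where it is stated with "$\ge$".

**Theorem 3** *For all $M\ge1$, $\rho>0$, $P_s>1$, and $P_r>0$, we have $R_{CADF}>R_{RF}$. A single band of width $\gamma$ suffices.*

*Proof:* Put $s=P_s^\rho-1>0$, and choose

$$L=1,\qquad\alpha=\gamma,\qquad g=\frac{P_r}{1+s},\qquad p=\min(P_s,s).$$

This is admissible, since $p\le P_s$ and $q=g(1+p)\le P_r$. By (4), $\theta=M^2P_r/(P_s^\rho+MP_r)$. Thus (7) reads $R_{RF}=C(s\theta^\gamma\kappa^{1-\gamma})$, where $\kappa=M^2P_r/(P_s^\rho+M^2P_r)$. Since $\kappa\le\theta$ and $\kappa\le1$,

$$R_{RF}\le C(s\theta)\qquad\text{and}\qquad R_{RF}\le C(s\theta^\gamma). \tag{8}$$

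*Second hop:* Since $P_r-g=sg$, the first SNR in (6) equals $s\theta$. The second SNR in (6) is at least as large as the first. Hence

$$R_{MAC}=\gamma C(s\theta)+(1-\gamma)C(M^2P_r)\ \ge\ C(s\theta). \tag{9}$$

*First hop:* Put $K=(1+P_s)^\rho/(1+p)$. Then $K>1$, because $1+p\le P_s^\rho$. Also $Kp>s$. This is immediate if $p=s$; otherwise $p=P_s<s$, so $\rho>1$ and $Kp=P_s(1+P_s)^{\rho-1}>P_s^\rho$. By (5) and the concavity of $t\mapsto t^\gamma$,

$$2^{2R_{BC}}=(1+P_s)^\rho\left(\frac{1+p\theta}{1+p}\right)^{\gamma}\ \ge\ (1+P_s)^\rho\,\frac{1+p\theta^\gamma}{1+p}=K+Kp\,\theta^\gamma\ >\ 1+s\theta^\gamma. \tag{10}$$

From (8)–(10), $R_{MAC}\ge R_{RF}$ and $R_{BC}>R_{RF}$. This proves $R_{CADF}\ge R_{RF}$.

For strictness, decrease $g$ slightly with $p$ fixed. The parameters remain admissible, $R_{MAC}$ strictly increases by (6), and $R_{BC}$ stays above $R_{RF}$ by continuity. ■

**Remark 1** The gain $g=P_r/(1+s)$ is the one a plain AF relay would use if its received SNR were $s$. By (6), this gain alone fixes the in-band SNR of the second hop at $s\theta$, however the signal is divided between AF and DF. We are therefore free to choose $p$ for the first hop, and we take the largest value that the two power constraints allow.

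## IV. Time Sharing Results

A time sharing schedule has finitely many slots. Each slot has its own powers and its own bandwidths $t_1,t_2>0$ on the two hops. It contributes $t_2$ times the rate of its scheme at $\rho=t_1/t_2$. An RF slot is required to have source power greater than one, and its rate is given by (7). We write CADF-DF, RF-DF, and AF-DF for schedules built from the two named schemes.

**Corollary 1** *Under the same total power and bandwidth budgets, the supremum of the CADF-DF rates is at least that of the RF-DF rates and that of the AF-DF rates.*

*Proof:* Replace each RF or AF slot by a CADF slot with the same powers and bandwidths. By Theorem 3 and Section III-B, the rate of no slot decreases. ■

The corollary covers Schein's equal bandwidth setup, in which each hop has total bandwidth one. It also covers the half-duplex setup of [4], in which the two hops share one bandwidth budget.

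## V. Conclusion

We gave a short proof that, for the symmetric Gaussian parallel relay channel with $P_s>1$ and $P_r>0$, the CADF rate strictly exceeds the RF rate (7) at every bandwidth ratio. Once the rate is written in terms of the relay gain, the comparison reduces to the two inequalities (9) and (10).

## Appendix A

### *Proof of Theorem 1*

The only outside result we use is Shannon's point-to-point random coding theorem, in the following form for parallel Gaussian channels (see [10] and [11, Ch. 7]).

> *Let a block consist of a fixed number of groups, with $a_jn+O(1)$ coordinates in group $j$. Draw $\lceil2^{nR}\rceil$ independent codewords whose entries are independent and $\mathcal N(0,S_j)$ in group $j$. Send the codeword of a uniform message through additive noise that is independent of the codebook and the message, and whose entries are independent and $\mathcal N(0,N_j)$ in group $j$, with $N_j>0$. If $R<\sum_ja_jC(S_j/N_j)$, then the maximum likelihood error probability, averaged over the codebook, tends to zero.*

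Fix admissible parameters, and put $A=\sum_l\alpha_lC(\theta_lp_l)$. Band $l$ occupies $\lfloor\alpha_ln\rfloor$ coordinates on each hop.

*Codebook Construction:*

Split the message into independent uniform parts $w_0,w_1,\dots,w_L$, of rates $R_0,R_1,\dots,R_L$. A part of rate zero takes a single value and needs no decoding. Draw the following codebooks, with all entries independent, Gaussian, and of mean zero.

- For $l\ge1$, the word $\mathbf v_l(w_l)$ occupies band $l$ and has variance $p_l$.
- The word $\mathbf u_s(w_0)$ occupies the whole first hop. It has variance $P_s-p_l$ in band $l$ and $P_s$ outside the bands.
- The word $\mathbf u_r(w_0)$, common to all relays, occupies the whole second hop. It has variance $P_r-q_l$ in band $l$ and $P_r$ outside the bands.

*Encoding:*

The source sends $\mathbf u_s(w_0)$ and adds $\mathbf v_l(w_l)$ in band $l$. Relay $m$ decodes $w_0$ and subtracts $\mathbf u_s(w_0)$, which leaves $\mathbf v_l+\mathbf z_m$ in band $l$. It sends $\mathbf u_r(w_0)$ and adds $\sqrt{g_l}\,(\mathbf v_l+\mathbf z_m)$ in band $l$.

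*Decoding:*

We analyze the ideal system in which every subtraction and re-encoding uses the true $w_0$. If no decoder errs in the ideal system, the actual system behaves identically. There are only $M+1+L$ decoders, so it suffices that each has vanishing error probability in the ideal system. There, with the codebooks random, each decoder faces Gaussian noise with independent entries, independent of its own codebook and message. The quoted theorem therefore applies to each.

*Decoding at relay $m$:* The noise variance is $1+p_l$ in band $l$ and $1$ outside the bands. By (5), $w_0$ is decoded reliably if

$$R_0<\rho C(P_s)-\sum_l\alpha_lC(p_l)=R_{BC}-A. \tag{11}$$

*Decoding at the destination:* In band $l$, the received vector is

$$M\mathbf u_r+M\sqrt{g_l}\,\mathbf v_l+\Big(\sqrt{g_l}\sum_m\mathbf z_m+\mathbf z_{MAC}\Big).$$

The last term has variance $N_l=1+Mg_l$. The last two terms together have variance $N_l(1+\theta_lp_l)$, and all three have variance $N_l+M^2(P_r-g_l)$. The destination first decodes $w_0$, treating the last two terms as noise. Outside the bands its SNR is $M^2P_r$. By (6), this step is reliable if

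$$R_0<\sum_l\frac{\alpha_l}{2}\log_2\frac{N_l+M^2(P_r-g_l)}{N_l(1+\theta_lp_l)}+\beta_2C(M^2P_r)=R_{MAC}-A. \tag{12}$$

The destination then subtracts $M\mathbf u_r(w_0)$. It decodes each $w_l$ reliably if

$$R_l<\alpha_lC(\theta_lp_l). \tag{13}$$

The right-hand sides of (11)–(13) are nonnegative, and those of (13) sum to $A$. Hence the total rate can be made arbitrarily close to

$$A+\min(R_{BC}-A,\;R_{MAC}-A)=\min(R_{BC},R_{MAC}).$$

*Power Constraints:*

Run the construction with $P_s,P_r,p_l,q_l$ all multiplied by $1-\delta$, where $0<\delta<1$. Let a node stay silent if its block would exceed its true power limit, and count this as an error. In the ideal system, the symbols sent by any one node are i.i.d. Gaussian with variance $(1-\delta)P_s$ or $(1-\delta)P_r$. By the law of large numbers, the added error probability vanishes.

Since the error probability averaged over the codebooks tends to zero, it does so for some deterministic sequence of codebooks. These codes meet the power constraints in every block. Finally, $R_{BC}$ and $R_{MAC}$ are continuous in the powers, so letting $\delta\to0$ proves Theorem 1. ■
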